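# Lipschitz Stochastic Process Generators with Accurate Product-of-Gaussians Encoders Are Nearly Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic process generators (SPGs) are a non-Gaussian variational family for inference in function space. Their grid-functional KL divergence is evaluated by replacing the latent posterior with a product of Gaussian experts, one per measurement point. We ask how non-Gaussian an SPG can be when this replacement is accurate. Suppose that the latent vector is standard Gaussian, the decoder is deterministic and $L$-Lipschitz in it, the white noise has variance $\sigma^2$, and the measurement points are i.i.d. We prove that an encoder with squared Hellinger error $\Delta$ puts the process within squared Wasserstein distance $C\sigma^2(1+L/\sigma)^3\sqrt\Delta$ of a Gaussian process. The constant is absolute: it depends neither on the latent dimension nor on the number of points. The powers of $\Delta$ and, at small noise, of $\sigma$ are optimal. For every such non-Gaussian SPG, the closed-form divergence therefore underestimates the true one at some variational distribution. Without the Lipschitz bound, every square-integrable process can be approximated by an SPG whose product encoder is asymptotically exact.

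## 1 Introduction

Functional variational inference compares stochastic processes through their values at finitely many measurement points [2]. Ma and Hernández-Lobato [1] average this comparison over random points, which gives the grid-functional KL divergence, and they optimize it over SPGs.

Two properties motivate this family. SPGs are universal approximators of stochastic processes [1, Proposition 4]. Also, the divergence between two SPGs has a closed form that supports mini-batches, once the latent posterior is replaced by a product of Gaussian experts [1, Propositions 5 and 6].

The first property concerns the decoder, while the second needs an accurate encoder. *Can a single generator be far from Gaussian and have an accurate product encoder?* There are two reasons to hope so. A large latent space leaves much freedom in how a process is represented. Moreover, regular posteriors become Gaussian as the number of measurement points grows.

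We show that for Lipschitz decoders neither mechanism suffices. Our contributions are the following.

- For deterministic Lipschitz decoders and i.i.d. points, we bound the distance to a Gaussian process by the encoder error, uniformly in the latent dimension and the number of points (Proposition 1). This gives a lower bound on the worst-case bias of the closed-form divergence (Proposition 2).
- For decoders whose Jacobian has bounded Frobenius norm, we prove a similar bound for arbitrary Gaussian encoders. It covers SPGs with isotropic coefficient noise (Proposition 3 and Corollary 1).
- We show that the exponents of the error and of the noise are optimal (Proposition 4), and that universality returns when the Lipschitz bound is dropped (Proposition 5).

## 2 Background

**Stochastic process generators.** An SPG draws $h\sim p_0=\mathcal N(0,I_H)$ and outputs
$$g(h,x)=\sum_{k=1}^S a_k(h)\phi_k(x)$$
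plus white noise. Except in Section 4.3, we take the coefficients to be deterministic functions of $h$. In this case the true posterior is itself a product over measurement points.

Let $\lambda$ be a probability measure on the input space $\mathcal T\subset\mathbb R^d$. We write $P$ for the joint law of $h$ and $\mathbf z=(z_1,\dots,z_n)$, where
$$z_j=(x_j,y_j),\qquad x_j\sim\lambda,\qquad y_j=g(h,x_j)+\sigma\xi_j,\qquad \xi_j\sim\mathcal N(0,1),$$
and $h$, the $x_j$ and the $\xi_j$ are independent. The marginal law of $\mathbf z$ is $P_{\mathbf z}$, and the posterior is $p(h|\mathbf z)$.

**Product encoders.** A *quadratic* is a polynomial in $h$ of degree at most two. A *product encoder* is a Gaussian density
$$r(h|\mathbf z)\propto\prod_{j=1}^n\exp\psi_{z_j}(h),$$
where $z\mapsto\psi_z$ is any measurable family of quadratics. The family may depend on $n$, so it can absorb a prior factor. The experts of [1] are diagonal, whereas we allow full covariances.

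**The closed-form divergence.** Replacing $p_0$ by a Gaussian $q$ gives a second SPG. Define
$$\mathcal Z_q(\mathbf z)=\int p(h|\mathbf z)\frac{q(h)}{p_0(h)}\,dh,\qquad \tilde{\mathcal Z}_q(\mathbf z)=\int r(h|\mathbf z)\frac{q(h)}{p_0(h)}\,dh .$$
Let $n\ge1$ be random, and let $\mathbb E_q$ average over $n$ and over $\mathbf z$ drawn from the second SPG. Since $\mathcal Z_q$ is the likelihood ratio of the two SPGs, their grid-functional KL divergence is $\mathcal D_{grid}(q)=\mathbb E_q\log\mathcal Z_q$. The quantity estimated in [1] is $\tilde{\mathcal D}_{grid}(q)=\mathbb E_q\log\tilde{\mathcal Z}_q$.

## 3 Problem setting

Let $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The *gap* of an encoder is
$$\Delta(r)=\inf_\mu \mathrm{Hel}^2\big(P,\ \mu(d\mathbf z)\,r(dh|\mathbf z)\big),$$
with the infimum over all laws $\mu$ of $\mathbf z$. By the triangle inequality, fixing $\mu=P_{\mathbf z}$ increases it by a factor of at most four.

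The squared Hellinger distance is at most the KL divergence in either direction. A lower bound on $\Delta$ therefore also bounds the expected KL divergence between encoder and posterior, in either order. It also bounds $D_{KL}[\mu\otimes r\|P]$, which is the shortfall of the variational autoencoder (VAE) objective when a prior with $n$-point law $\mu$ is distilled into the SPG.

The *linearization* and the *nonlinearity* of the decoder are
$$g^{\rm lin}(h,x)=\mathbb E[g(h',x)]+\mathbb E[h'g(h',x)]^\top h,\qquad \mathrm{NL}(g)=\mathbb E\,|g(h,x)-g^{\rm lin}(h,x)|^2,$$
with $h,h'\sim p_0$ and $x\sim\lambda$. The process $g^{\rm lin}(h,\cdot)$ is Gaussian. Coupling through $h$ shows that $\mathrm{NL}(g)$ bounds the squared Wasserstein distance $W_2^2$, on $L^2(\lambda)$, from the law of $g(h,\cdot)$ to a Gaussian process.

We call $g$ *$L$-Lipschitz* if $g(0,\cdot)\in L^2(\lambda)$ and $|g(h,x)-g(h',x)|\le L|h-h'|$ for all $h,h',x$. This holds for some $L$ whenever the coefficient network is Lipschitz and the basis functions are bounded. Throughout, $C$ and $c$ are positive absolute constants that may change between lines.

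## 4 Accurate encoders and Gaussianity

### 4.1 Product encoders

**Proposition 1 (Accurate product encoders force Gaussianity).** *Let $g$ be a jointly measurable $L$-Lipschitz decoder. For all $n,H\ge1$, all $\sigma>0$ and every product encoder $r$,*
$$\mathrm{NL}(g)\le C\sigma^2(1+L/\sigma)^3\sqrt{\Delta(r)}. \tag{1}$$
*Equivalently, $\Delta(r)\ge c\,\sigma^2\,\mathrm{NL}(g)^2/(L+\sigma)^6$.*

Conversely, if $g$ is affine in $h$, the likelihood factors are themselves Gaussian experts and the gap is zero.

The uniformity in $n$ comes from a cancellation. Two latent vectors at angle about $n^{-1/2}$ explain the same data comparably well. Between them, the error in the encoder's log-density changes by a sum of $n$ independent terms. If that sum has size $\sqrt\Delta$, each term has size $O(\sqrt{\Delta/n})$. About $\sqrt n$ such steps join two independent latent vectors, so each expert is accurate to $O(\sqrt\Delta)$. Both $g$ and $g^2$ are then nearly quadratic, which forces $g$ to be nearly affine. Appendix A gives the proofs.

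### 4.2 Bias of the closed-form divergence

**Proposition 2 (Underestimation of the grid-functional KL).** *Let $g$ be $L$-Lipschitz, let $n\ge1$ have any distribution, and choose any product encoder for each $n$. Then*
$$\sup_q\big[\mathcal D_{grid}(q)-\tilde{\mathcal D}_{grid}(q)\big]\ \ge\ c\,\frac{\sigma^2\,\mathrm{NL}(g)^2}{(L+\sigma)^6},$$
*where $q$ ranges over $\mathcal N(m,s^2I)$ with $m\in\mathbb R^H$ and $0<s<1$.*

The sign matters, because underestimating the divergence inflates the evidence lower bound. In this setting, the closed form can be an upper bound for every $q$ only if the process is Gaussian. This bias is separate from the mini-batch bias treated in [1, Proposition 7]. Our proof finds it at narrow $q$, and we do not claim that it is large at every $q$.

### 4.3 Arbitrary Gaussian encoders and noisy coefficients

We now allow any nondegenerate Gaussian $r(h|y)$ with measurable mean and covariance. The gap and the linearization are defined as before.

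**Proposition 3 (Gaussian VAEs).** *Let $g:\mathbb R^H\to\mathbb R^S$ be Lipschitz with $\|\nabla g\|_F\le L$ almost everywhere. Let $h\sim p_0$ and $y|h\sim\mathcal N(g(h),\sigma^2I_S)$. Every Gaussian encoder satisfies*
$$\|\mathrm{Cov}(g-g^{\rm lin})\|_{op}\le C\sigma^2(1+L/\sigma)^4\sqrt{\Delta(r)}. \tag{2}$$

**Corollary 1.** *Let the coefficients of an SPG be drawn from $\mathcal N(a(h),\tau^2I_S)$, where $a$ is Lipschitz with $\|\nabla a\|_F\le L$. Fix measurement points whose matrix $\Phi=(\phi_k(x_j))_{jk}$ satisfies $\tau^2\Phi^\top\Phi\succeq\sigma^2I$. Every Gaussian encoder of $h$ from these points satisfies*
$$\|\mathrm{Cov}(a-a^{\rm lin})\|_{op}\le C\tau^2(1+L/\tau)^4\sqrt{\Delta(r)}.$$

### 4.4 Sharpness

**Proposition 4 (The exponents are optimal).**

*(a) For $n=H=\sigma=L=1$ and small $t>0$, there are decoders at $W_2$-distance at least $ct$ from every Gaussian law that admit an encoder with $\Delta\le Ct^4$.*

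*(b) Let $H=1$, $T(f)=f+\frac12\sin f$ and $g(h,x)=T^{-1}(h)$. For all small $\sigma$ and all $n$, the infimum of the gap over product encoders lies between $c\sigma^2$ and $C\sigma^2$. Some unrestricted Gaussian encoder has gap at most $C\sigma^2/n$.*

*(c) For $g(h)=(h,\cos h,\sin h)$ in Proposition 3 and all small $\sigma$, the infimum of the gap over Gaussian encoders lies between $c\sigma^4$ and $C\sigma^4$.*

By (a), no higher power of $\Delta$ is possible in (1) or (2). By (b) and (c), the exponents 3 and 4 cannot be lowered. In (b) the posterior does become Gaussian as $n$ grows, but no product of experts converges to it.

### 4.5 Universality without a Lipschitz bound

**Proposition 5 (Staircase decoders).** *Let $\lambda$ be non-atomic, let $p$ be a law on $L^2(\lambda)$ with finite second moment, and let $\sigma,\delta>0$. There is an SPG with $H=1$ and a discontinuous decoder that is within $W_2$-distance $\delta$ of $p$ and has product encoders $r_n$ with $\Delta(r_n)\to0$. For all large $L$, there is also an $L$-Lipschitz SPG within distance $\delta$ of $p$ with $\limsup_n\Delta(r_n)\le C_{p,\delta}/L$.*

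**Remark (the cost of a fixed prior).** Suppose that $p$ is at distance at least $2\delta$ from every Gaussian process. Optimize over $n$, $H$, the product encoder, and all $L$-Lipschitz decoders within $\delta$ of $p$. As $L\to\infty$, the best gap lies between constant multiples of $L^{-6}$ and $L^{-1}$. We have not determined its exact order.

## 5 Related works

**Exact Gaussian conditionals.** Joint laws with Gaussian conditionals in both directions have been studied since Bhattacharyya [3]; see [4]. The closest earlier work is by Shekhovtsov, Schlesinger and Flach [5]. They show that an exponential-family VAE with an exact encoder is a generalized linear model. The case $\Delta=0$ of our bounds follows from these classical ideas and is not new. Their approximate result concerns discrete latent variables with probabilities bounded below. Ours hold for continuous latent variables of any dimension, have optimal exponents, and exploit the product structure to remove the dependence on $n$. A related stability theorem, for the conditional mean in a scalar Gaussian channel, appears in [6].

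**Inference gaps.** Cremer et al. [7] distinguish the approximation gap from the amortization gap. Dai and Wipf [8] show that Gaussian VAEs can become exact as the decoder noise vanishes, and the universality result of [1] builds on their construction. Proposition 3 gives the optimal limit on how fast this can happen for a fixed nonlinear Lipschitz decoder. Young [9] quantifies the amortization error of neural processes with mean aggregation when the target is a Gaussian process. The obstruction studied here is caused by non-Gaussianity and holds for all measurable experts.

**Products of experts.** Gaussian product encoders are also used in multimodal VAEs [10] and in neural processes [11].

**Techniques.** We use Gaussian hypercontractivity [12] and the rotation argument of Maurey and Pisier [13]. Lemma 1 is a truncated inequality of Marcinkiewicz–Zygmund type. The last step of Lemma 3 is a relative of Bombieri's inequality for products of polynomials [14]. The identity behind Proposition 2 is that of Barber and Agakov [15].

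## 6 Conclusion

For deterministic Lipschitz decoders and i.i.d. measurement points, an accurate product encoder keeps an SPG close to a Gaussian process, however many latent variables and points are used. Steep, staircase-like decoders avoid this restriction.

We have not treated decoder covariances that depend on $h$. Propositions 1 and 2 do not cover grids containing a fixed set of training inputs. Our absolute constants are not optimized.

# Appendix

## A Proofs of the theoretical results

### A.1 Preliminary lemmas

Write $[X]_p=\|\min(|X|,1)\|_p$, which satisfies the triangle inequality. On a standard Gaussian space, let $\Pi_k$ be the projection onto the Hermite polynomials of degree $k$. The seminorm
$$|F|_*=\|F-\Pi_{\le2}F\|_{8/7}$$
vanishes on quadratics. For vector-valued functions we use the Euclidean norm inside every $L^p$ norm. We need three standard facts.

**Hypercontractivity [12].** On polynomials of degree at most four, the $L^p$ norms with $1\le p\le8$ are equivalent, with dimension-free constants. Hence $\Pi_{\le2}$ is bounded on $L^8$ and, by duality, on $L^{8/7}$. By the Paley–Zygmund inequality, there is an absolute $c_1>0$ such that every quadratic satisfies $\Pr(|\psi|\ge\|\psi\|_2/2)\ge c_1$.

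**Rotation [13].** Let $h,w$ be independent standard Gaussians, and put $h_\theta=h\cos\theta+w\sin\theta$. For locally Lipschitz $F$ and convex $\Psi\ge0$,
$$\mathbb E\,\Psi\big(F(h_\theta)-F(h)\big)\le\mathbb E\,\Psi\big(\theta\,\nabla F(h)w\big). \tag{3}$$
If $\|\nabla G\|_F\le1/10$ and $\theta=\pi/(2N)$, the Gaussian integral on the right gives
$$\mathbb E\,e^{10N^2|G(h_\theta)-G(h)|^2}\le(1-\pi^2/20)^{-1/2}<2,\qquad \mathbb E\,e^{10|G-\mathbb EG|^2}<2. \tag{4}$$
The second bound follows from the first with $N=1$, by Jensen's inequality.

**Shifting the noise.** Suppose that two laws $\mathbb P,\mathbb P'$ differ only by a shift $v$ in the conditional mean of a Gaussian vector with identity covariance. The shift may depend on the other variables. Then $\mathbb E'(d\mathbb P/d\mathbb P')^5=\mathbb Ee^{10|v|^2}$, so Hölder's inequality gives
$$[X]_{8/5,\mathbb P}\le\big(\mathbb Ee^{10|v|^2}\big)^{1/8}\,[X]_{2,\mathbb P'}. \tag{5}$$

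**Lemma 1 (From a sum to one term).** *If $D_1,\dots,D_n$ are i.i.d. real random variables and $1\le p\le2$, then $[\sqrt n D_1]_p\le C[\sum_jD_j]_p$.*

**Proof.** Let $(D'_j)$ be an independent copy and $d$ a median of $D_1$. Put
$$U=\sum_jD_j,\qquad V^2=\sum_j(D_j-D_j')^2,\qquad W^2=\sum_j(D_j-d)^2 .$$
Given the magnitudes $|D_j-D_j'|$, the sum $\sum_j(D_j-D'_j)$ is a Rademacher sum. By Paley–Zygmund, its modulus is at least $V/2$ with probability at least $3/16$. Thus $[V]_p\le C[U]_p$.

Given $(D_j)$, each event $|D_j-D'_j|\ge|D_j-d|$ has probability at least $1/2$. Sum $(D_j-d)^2$ over the indices where this event occurs. The result lies in $[0,W^2]$ and has mean at least $W^2/2$, so it is at least $W^2/4$ with probability at least $1/3$. Thus $[W]_p\le C[V]_p$.

The sample mean minimizes the sum of squared deviations, so $\sum_jD_j^2\le U^2/n+W^2$. Hence $[(\sum_jD_j^2)^{1/2}]_p\le C[U]_p$. Finally, by concavity,
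$$\min\Big(\sum_jD_j^2,1\Big)^{p/2}\ge\Big(\frac1n\sum_j\min(nD_j^2,1)\Big)^{p/2}\ge\frac1n\sum_j\min(nD_j^2,1)^{p/2}.$$
Taking expectations completes the proof. □

**Lemma 2 (Removing the truncation).** *Let $X=F+\psi$ on a Gaussian space, with $\psi$ quadratic and $F\in L^8$. If $[X]_{4/3}\le c_1/3$, then $\|X\|_{8/7}\le C(1+\|F\|_8)[X]_{4/3}$.*

**Proof.** The events $|X|>1$ and $|F|>3\|F\|_8/c_1$ each have probability at most $c_1/3$. They therefore cannot cover the event $|\psi|\ge\|\psi\|_2/2$. It follows that $\|\psi\|_2\le C(1+\|F\|_8)$, and hypercontractivity gives the same bound for $\|X\|_8$. Now apply Hölder's inequality to $|X|\le(1+|X|)\min(|X|,1)$, using $\frac78=\frac18+\frac34$. □

**Lemma 3 (Quadratic functions with quadratic squares).** *Let $G:\mathbb R^H\to\mathbb R^S$ be centered and Lipschitz with $\|\nabla G\|_F\le1/10$. Put $\eta(G)=|G|_*+\big||G|^2\big|_*$. Then*
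$$\|\mathrm{Cov}(G-\Pi_1G)\|_{op}\le C\eta(G).$$
*If $S=1$, then also $|\mathbb E[hG]|\cdot\|\mathbb E[(hh^\top-I)G]\|_F\le C\eta(G)$.*

**Proof.** Write $\eta=\eta(G)$ and $\psi=\Pi_{\le2}G$. By (4), $\|G\|_8\le C$. Also $\|\psi\|_8^2\le\sum_k\|\psi_k\|_8^2\le C\|G\|_2^2\le C$. Hölder's inequality then gives
$$\|G-\psi\|_2^2\le C\eta,\qquad\big\||G|^2-|\psi|^2\big\|_1\le C\eta. \tag{6}$$
So the quartic $|\psi|^2-\Pi_{\le2}|G|^2$ has norm at most $C\eta$ in $L^1$, and hence in $L^2$. In particular,
$$\big\|\Pi_3|\psi|^2\big\|_2+\big\|\Pi_4|\psi|^2\big\|_2\le C\eta. \tag{7}$$

For symmetric $A$, let $W_A=h^\top Ah-\operatorname{tr}A$, and write $\psi_k=b_k^\top h+W_{A_k}$. Wick's formula gives
$$\langle\Pi_4W_A^2,\Pi_4W_B^2\rangle=8(\operatorname{tr}AB)^2+16\operatorname{tr}(ABAB).$$
Take a symmetric $B$ with $\|B\|_F=1$ and eigenvalues $\beta_i$, and let $|B|=(B^2)^{1/2}$. In an eigenbasis of $B$,
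$$\operatorname{tr}(ABAB)+\operatorname{tr}(A|B|A|B|)=\sum_{i,j}A_{ij}^2(\beta_i\beta_j+|\beta_i\beta_j|)\ge0.$$
Pair $\Pi_4|\psi|^2=\sum_k\Pi_4W_{A_k}^2$ with $\Pi_4(W_B^2+W_{|B|}^2)$, whose norm is at most $2\sqrt{24}$. By (7), we obtain $\sum_k(\operatorname{tr}A_kB)^2\le C\eta$. The supremum of this sum over $B$ is $\frac12\|\mathrm{Cov}(\Pi_2G)\|_{op}$. Together with (6), this proves the first claim.

If $S=1$, then $b=\mathbb E[hG]$ and $2A=\mathbb E[(hh^\top-I)G]$. By parity and Wick's formula,
$$\|\Pi_3\psi^2\|_2^2=4\|\Pi_3(b^\top h\,W_A)\|_2^2=8|b|^2\|A\|_F^2+16|Ab|^2 .$$
The second claim follows from (7). □

### A.2 Proof of Proposition 1

Dividing $y$, $g$ and $L$ by $\sigma$, we may assume that $\sigma=1$.

**Step 1: the log-density ratio.** Fix $\mu$ and put $Q=\mu\otimes r$. Let $e^u$ be the density with respect to $P$ of the absolutely continuous part of $Q$. After adding $|h|^2/(2n)$ to each $\psi_z$, we have
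$$u(h,\mathbf z)=\kappa(\mathbf z)+\sum_{j=1}^n\ell(h,z_j),\qquad \ell(h,z)=\psi_z(h)+\tfrac12(y-g(h,x))^2, \tag{8}$$
with $\kappa(\mathbf z)\in[-\infty,\infty)$. Since $|e^{u/2}-1|\ge\frac13\min(|u|,1)$,
$$[u]_{2,P}\le3\,\mathrm{Hel}(P,Q). \tag{9}$$

**Step 2: small Lipschitz constant.** Suppose that $L\le1/10$, and put $G_x=g(\cdot,x)-\mathbb Eg(h,x)$. We claim that every function $u$ of the form (8) satisfies
$$\int\eta(G_x)\,\lambda(dx)\le C\varepsilon,\qquad\text{where }\varepsilon=[u]_{2,P}. \tag{10}$$

Let $N=\lceil\sqrt n\rceil$ and $\theta=\pi/(2N)$. Draw $(h,\mathbf z)\sim P$ and an independent $w$. If $\mathbf z$ were generated from $h_\theta$ instead, its outputs would be shifted by $v_j=g(h_\theta,x_j)-g(h,x_j)$. By convexity and (4),
$$\mathbb Ee^{10|v|^2}\le\mathbb Ee^{10nv_1^2}<2.$$
Hence (5) gives $[u(h_\theta,\mathbf z)]_{8/5}\le C\varepsilon$.

Set $D_j=\ell(h_\theta,z_j)-\ell(h,z_j)$. Then
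$$\min\Big(\Big|\sum_jD_j\Big|,1\Big)\le\min(|u(h_\theta,\mathbf z)|,1)+\min(|u(h,\mathbf z)|,1),$$
also when $\kappa=-\infty$. Given $(h,w)$, the $D_j$ are i.i.d. We apply Lemma 1 conditionally and use $\theta^{-1}\le2\sqrt n$ to obtain
$$[\theta^{-1}D_1]_{8/5}\le C\varepsilon. \tag{11}$$

Now fix $z=(x,\mathbb Eg(h,x)+t)$ with $|t|\le1$. On the Gaussian space of $(h,w)$, define
$$F_{x,t}=\tfrac12(t-G_x)^2,\qquad X_{x,t}=\theta^{-1}\big(\ell(h_\theta,z)-\ell(h,z)\big),\qquad \omega_{x,t}=(2\pi)^{-1/2}e^{-F_{x,t}(h)} .$$
Here $\omega_{x,t}$ is the conditional density of the observed output at this value. Thus (11) implies
$$\int\!\!\int_{-1}^1\mathbb E\big[\omega_{x,t}\min(|X_{x,t}|,1)^{8/5}\big]\,dt\,\lambda(dx)\le C\varepsilon^{8/5}.$$
By (4), $\mathbb E\,\omega_{x,t}^{-5}\le C$. Hölder's inequality with $\frac34=\frac58+\frac18$ removes the weight, and Jensen's inequality then gives
$$\int\!\!\int_{-1}^1[X_{x,t}]_{4/3}\,dt\,\lambda(dx)\le C\varepsilon. \tag{12}$$

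We next show that
$$|F_{x,t}|_*\le C[X_{x,t}]_{4/3}. \tag{13}$$
Since $|F_{x,t}|_*\le C$, we may assume that $[X_{x,t}]_{4/3}\le c_1/3$. The variable $X_{x,t}$ is a quadratic in $(h,w)$ plus $\theta^{-1}(F_{x,t}(h_\theta)-F_{x,t}(h))$. By (3) and (4), the latter has $L^8$ norm at most $C$. Lemma 2 therefore gives $\|X_{x,t}\|_{8/7}\le C[X_{x,t}]_{4/3}$.

The pairs $(h_{k\theta},h_{(k+1)\theta})$, $0\le k<N$, all have the same law, and $h_{N\theta}=w$. By Jensen's inequality and the triangle inequality,
$$\|\ell(h,z)-\mathbb E\ell(h,z)\|_{8/7}\le\|\ell(w,z)-\ell(h,z)\|_{8/7}\le N\theta\,\|X_{x,t}\|_{8/7}.$$
We have $N\theta=\pi/2$, and $\ell(\cdot,z)-F_{x,t}$ is quadratic. This proves (13).

Finally, $F_{x,t}+F_{x,-t}=t^2+G_x^2$ and $F_{x,-t}-F_{x,t}=2tG_x$. Therefore
$$|G_x^2|_*+2|t|\,|G_x|_*\le2\big(|F_{x,t}|_*+|F_{x,-t}|_*\big).$$
Integrating and using (12) and (13) proves (10).

**Step 3: general Lipschitz constant.** Put $s=1/(10(1+L))$ and $\rho=\sqrt{1-s^2}$. Write $h=\rho m+s\zeta$, with $m,\zeta$ independent standard Gaussians. Given $m$, the decoder is $\frac1{10}$-Lipschitz in $\zeta$, and $u$ has the form (8) as a function of $\zeta$.

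Let $G_{m,x}$ be the centered version of $\zeta\mapsto g(\rho m+s\zeta,x)$, and let $\bar\eta(x)=\mathbb E_m\eta(G_{m,x})$. Applying (10) conditionally on $m$, followed by Jensen's inequality and (9), gives
$$\int\bar\eta\,d\lambda\le C\,\mathrm{Hel}(P,Q). \tag{14}$$

Fix $x$, and write $g_k=\Pi_kg(\cdot,x)$. By Mehler's formula,
$$\bar g(m):=\mathbb E_\zeta\, g(\rho m+s\zeta,x)=\sum_k\rho^kg_k(m).$$
Gaussian integration by parts gives
$$\mathbb E_\zeta[\zeta G_{m,x}]=\frac s\rho\nabla\bar g(m),\qquad\mathbb E_\zeta[(\zeta\zeta^\top-I)G_{m,x}]=\frac{s^2}{\rho^2}\nabla^2\bar g(m).$$
Since $\mathbb E|\nabla\bar g|^2=\sum_kk\rho^{2k}\|g_k\|_2^2$, the first claim of Lemma 3 yields
$$\sum_{k\ge2}\big(1-\rho^{2k}-ks^2\rho^{2k-2}\big)\|g_k\|_2^2=\mathbb E_m\|G_{m,x}-\Pi_1G_{m,x}\|_2^2\le C\bar\eta(x). \tag{15}$$
The second claim yields $\mathbb E\big[|\nabla\bar g|\,\|\nabla^2\bar g\|_F\big]\le Cs^{-3}\bar\eta(x)$.

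Let $J=|\nabla\bar g|\nabla\bar g$, so that $\|\nabla J\|_F\le2|\nabla\bar g|\,\|\nabla^2\bar g\|_F$. Any two vectors satisfy
$$(|v|v-|v'|v')^\top(v-v')\ge\tfrac12(|v|+|v'|)\,|v-v'|^2,$$
and hence $|v-v'|^2\le2\big||v|v-|v'|v'\big|$. Let $m'$ be an independent copy of $m$. Applying (3) to $J$ with $\theta=\pi/2$, we get
$$\sum_{k\ge2}k\rho^{2k}\|g_k\|_2^2=\tfrac12\mathbb E|\nabla\bar g(m)-\nabla\bar g(m')|^2\le\mathbb E|J(m)-J(m')|\le Cs^{-3}\bar\eta(x). \tag{16}$$

For $k\ge2$ we have $1+ks^2/\rho^2\le k$, so the coefficients in (15) and (16) add up to at least one. Thus $\sum_{k\ge2}\|g_k\|_2^2\le Cs^{-3}\bar\eta(x)$. Integrating over $x$, using (14), and taking the infimum over $\mu$ proves (1). □

### A.3 Proof of Proposition 2

Fix $s\in(0,1)$. Put $\rho=\sqrt{1-s^2}$ and $q_m=\mathcal N(\rho m,s^2I)$, with $m\sim p_0$. The ratio $q_m/p_0$ is bounded in $h$. Hence $\mathcal D_{grid}(q_m)$ is finite and $\tilde{\mathcal D}_{grid}(q_m)$ is well defined in $[-\infty,\infty)$.

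If $h\sim q_m$, then $h$ has marginal law $p_0$, and the law of $m$ given $h$ is $K_s(\cdot|h)=\mathcal N(\rho h,s^2I)$. Bayes' rule gives
$$p_0(m)\mathcal Z_{q_m}(\mathbf z)=\int K_s(m|h)\,p(h|\mathbf z)\,dh,\qquad p_0(m)\tilde{\mathcal Z}_{q_m}(\mathbf z)=\int K_s(m|h)\,r(h|\mathbf z)\,dh.$$
The first expression is the conditional density of $m$ given $\mathbf z$. Therefore
$$\mathbb E_m\big[\mathcal D_{grid}(q_m)-\tilde{\mathcal D}_{grid}(q_m)\big]=\mathbb E_n\mathbb E_{P_{\mathbf z}}D_{KL}\big[p(\cdot|\mathbf z)K_s\,\big\|\,r(\cdot|\mathbf z)K_s\big].$$

As $s\to0$, the two arguments converge weakly to $p(\cdot|\mathbf z)$ and $r(\cdot|\mathbf z)$. By lower semicontinuity and Fatou's lemma, the lower limit of the right side is at least
$$\mathbb E_n\mathbb E_{P_{\mathbf z}}D_{KL}[p(\cdot|\mathbf z)\|r(\cdot|\mathbf z)]\ge\mathbb E_n\Delta(r).$$
Proposition 1 gives the same lower bound on $\Delta(r)$ for every $n$. The supremum over $q$ dominates each average over $m$, which completes the proof. □

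### A.4 Proof of Proposition 3 and Corollary 1

Again take $\sigma=1$. The log-density ratio is now
$$u=\kappa(y)+\psi_y(h)+\tfrac12|y-g(h)|^2,$$
with $\psi_y$ quadratic, and (9) still holds.

Suppose first that $L\le1/10$. Put $G=g-\mathbb Eg$, $t=y-\mathbb Eg$ and $\varepsilon=[u]_{2,P}$. Let $P_0$ be the law under which $h$ and $t$ are independent standard Gaussians. By (4) and (5), $[u]_{4/3,P_0}\le C\varepsilon$.

For fixed $t$, either $u\equiv-\infty$, or $u$ differs from $F_t=\frac12|G|^2-t^\top G$ by a quadratic. We use Lemma 2 when $[u(\cdot,t)]_{4/3}\le c_1/3$, and the bound $|F_t|_*\le C\|F_t\|_8$ otherwise. In both cases,
$$|F_t|_*\le C(1+\|F_t\|_8)\,[u(\cdot,t)]_{4/3}.$$
By (4), $\|F_t(h)\|_{L^8(P_0)}\le C$. Hölder's inequality in $t$ then gives
$$\|F_t-\Pi_{\le2}F_t\|_{L^{8/7}(P_0)}\le C\varepsilon,$$
where the projection acts on $h$. The even part in $t$ bounds $\big||G|^2\big|_*$. The odd part bounds $|G|_*$, because $t^\top v\sim\mathcal N(0,|v|^2)$ for every fixed $v$. Thus $\eta(G)\le C\varepsilon$, and Lemma 3 applies.

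For general $L$, condition on $m$ as in Step 3. For each unit vector $v$, the identity in (15) applied to $v^\top g$ gives
$$\sum_{k\ge2}\big(1-\rho^{2k}-ks^2\rho^{2k-2}\big)\|\Pi_k(v^\top g)\|_2^2\le C\,\mathrm{Hel}(P,Q).$$
Each coefficient equals $\Pr(\mathrm{Bin}(k,s^2)\ge2)$, which is at least $s^4$. This proves (2).

For the corollary, let $\Sigma=\tau^2\Phi\Phi^\top+\sigma^2I$ and $M=\Sigma^{-1/2}\Phi$. The whitened observation $\Sigma^{-1/2}y$ equals $Ma(h)$ plus standard Gaussian noise. The hypothesis gives $\frac1{2\tau^2}I\preceq M^\top M\preceq\frac1{\tau^2}I$. Apply Proposition 3 to $Ma$, whose Jacobian has Frobenius norm at most $L/\tau$. □

### A.5 Proof of Proposition 4

We use the following observation. If $Q$ is the normalization of a nonzero finite measure $\tilde Q$, then $\mathrm{Hel}(P,Q)\le2\|\sqrt{dP}-\sqrt{d\tilde Q}\|_2$.

**Part (a).** Take $g=t\min(h^2,1/(4t^2))$, which is 1-Lipschitz. As $t\to0$, we have $g/t\to h^2$ in $L^2$. The law of $h^2$ is at positive distance from the Gaussian laws, which gives the claim about $W_2$.

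Relative to the standard Gaussian on $(h,y)$, the density of $P$ is $e^{yg-g^2/2}$. Let $\tilde Q$ have density $e^{tyh^2}\mathbf 1\{|y|\le1/(8t)\}$. Its conditionals in $h$ are Gaussian.

On the box $|h|\le1/(2t)$, $|y|\le1/(8t)$, the square roots of the two densities differ by at most $\frac14t^2h^4e^{h^2/16}$. Outside the box, both measures have mass $O(e^{-c/t^2})$. Hence $\mathrm{Hel}(P,Q)\le Ct^2$.

**Part (b).** The decoder is 2-Lipschitz and not affine, so the lower bound follows from Proposition 1.

*The unrestricted encoder.* For $n=1$, define $Q$ by $T(y)\sim\mathcal N(0,1)$ and $h=T(y)+\sigma T'(y)\zeta$, with $\zeta$ an independent standard Gaussian. Comparing densities gives
$$D_{KL}[Q\|P]=\tfrac12\mathbb E_Q\big[h^2-T(y)^2\big]+\tfrac12\mathbb E_Q\big[\sigma^{-2}(g(h)-y)^2-\zeta^2\big].$$
The first term is $O(\sigma^2)$. By Taylor's theorem,
$$\sigma^{-1}(g(h)-y)=\zeta+\sigma k(y)\zeta^2+O(\sigma^2|\zeta|^3)$$
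for a bounded function $k$. Since $\mathbb E\zeta^3=0$, the second term is also $O(\sigma^2)$.

For general $n$, the mean $\bar y$ is sufficient and has noise variance $\sigma^2/n$. Thus $r^*=\mathcal N(T(\bar y),\sigma^2T'(\bar y)^2/n)$ satisfies $\mathrm{Hel}^2(P,P_{\mathbf z}\otimes r^*)\le C\sigma^2/n$.

*The product encoder.* Write $f=T^{-1}(h)$ and $\beta=(T')^{-2}$. Let $\beta_\sigma$ be the Fourier sum of $\beta$ over frequencies $|k|\le1/\sigma$. For a trigonometric polynomial $\chi$, obtain $\chi^\sharp$ by multiplying its $k$-th coefficient by $e^{k^2\sigma^2/2}$, so that $\mathbb E[\chi^\sharp(y_j)|h]=\chi(f)$. Define
$$B=\beta_\sigma^\sharp,\qquad A(y)=yB(y)-\sigma^2B'(y)+\tfrac12(\beta_\sigma\sin)^\sharp(y),\qquad\psi_z(h)=\frac{A(y)h-B(y)h^2/2}{\sigma^2}.$$

Gaussian integration by parts gives $\mathbb E[A(y_j)-hB(y_j)\,|\,h]=0$ exactly. The Fourier coefficients of $\beta$ decay rapidly, so $B=\beta+O(\sigma^2)$ and $A=BT+O(\sigma^2)$ uniformly. Consequently,
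$$A(y_j)-hB(y_j)=\sigma\xi_j/T'(f)+R_j,\qquad|R_j|\le C\sigma^2(1+\xi_j^2),$$
where the $R_j$ are independent and centered given $h$.

The average $\bar B=\frac1n\sum_jB(y_j)$ lies in $[c,C]$ and satisfies $\|\bar B-\beta(f)\|_4\le C\sigma$. The product encoder $r$ has variance $\sigma^2/(n\bar B)$ and mean
$$\frac{\sum_jA(y_j)}{\sum_jB(y_j)}=h+\sigma T'(f)\bar\xi+O_{L^2}(\sigma^2/\sqrt n).$$
The mean $T(\bar y)$ of $r^*$ has the same expansion. The ratio of the two variances lies in $[c,C]$ and equals $1+O_{L^2}(\sigma)$. The formula for the KL divergence between Gaussians gives $\mathbb E\,D_{KL}[r^*\|r]\le C\sigma^2$. By the triangle inequality for the Hellinger distance, $\Delta(r)\le C\sigma^2$.

**Part (c).** The lower bound follows from Proposition 3. For the upper bound, write $(y_2,y_3)=R(\cos\alpha,\sin\alpha)$ with $\alpha\in[y_1-\pi,y_1+\pi)$, and put $d=h-\alpha$. The only term of the log-density of $P$ that is not quadratic in $h$ is $R\cos(d)/\sigma^2$. Set
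$$v=\frac R{\sigma^2}\Big(\cos d-1+\frac{d^2}2\Big),\qquad 0\le v\le\frac{Rd^4}{24\sigma^2}.$$
Then $\tilde Q=e^{-v}P$ has Gaussian conditionals in $h$.

Let $\xi=(y-g(h))/\sigma$. If $\sigma|\xi|\le1/2$, then $|d|\le\arcsin(\sigma|\xi|)$. Otherwise $|d|\le\pi+\sigma|\xi|$. In both cases $|d|\le C\sigma|\xi|$. Since $R\le1+\sigma|\xi|$, we obtain $\mathrm{Hel}(P,Q)\le\|v\|_{L^2(P)}\le C\sigma^2$. □

### A.6 Proof of Proposition 5

Approximate $p$ within $\delta/3$ by a law on finitely many bounded functions $f_1,\dots,f_K$. Partition $\mathbb R$ into intervals whose Gaussian masses are the corresponding weights. Let $k(h)$ be the index of the interval containing $h$. For a set $\mathcal T_0$ with $\lambda(\mathcal T_0)>0$, define
$$g(h,x)=\begin{cases}h,&x\in\mathcal T_0,\\ f_{k(h)}(x),&x\notin\mathcal T_0.\end{cases}$$
This is an SPG with $K+1$ basis functions. If $\lambda(\mathcal T_0)$ is small enough, it is within $2\delta/3$ of $p$.

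Let $\mathbf z^0$ consist of all the inputs, together with the outputs at inputs in $\mathcal T_0$. The posterior $r_n=p(h|\mathbf z^0)$ is a product encoder. Given $\mathbf z^0$, the remaining outputs depend on $h$ only through $k(h)$. In terms of conditional mutual information and Shannon entropy,
$$\Delta(r_n)\le D_{KL}[P\|P_{\mathbf z}\otimes r_n]=I(h;\mathbf z\,|\,\mathbf z^0)\le\mathrm{Ent}(k(h)\,|\,\mathbf z^0).$$
The infinite sequence of observations in $\mathcal T_0$ determines $h$, and $k(h)$ takes finitely many values. The right side therefore tends to zero by martingale convergence.

For the Lipschitz version, interpolate linearly across each jump on a window of width $O_{p,\delta}(1/L)$. This moves the process by $O_{p,\delta}(L^{-1/2})$ in $W_2$, which is at most $\delta/3$ for large $L$. The two joint laws of $(h,\mathbf z)$ agree outside an event of probability $O_{p,\delta}(1/L)$. Their squared Hellinger distance is therefore $O_{p,\delta}(1/L)$, uniformly in $n$. Keeping the encoders $r_n$ and applying the triangle inequality completes the proof. □
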